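# Exceptional sets for the subdifferential formulas of a perturbed minimal time function

Claude

*Autonomous unpublished manuscript*

**Abstract** Formulas for the Fréchet and proximal subdifferentials of a perturbed minimal time function $T^f$ on the contact set $\{T^f=f\}$ are known under a center Lipschitz condition on $f$. We drop this condition and ask on how large a set they can fail. Let the dynamics $U\subset\mathbb R^n$, $n\ge2$, be a convex body with $0$ in its interior. The Fréchet formula holds at almost every contact point. The proximal formula can fail on a set of positive measure, even for $f\in C^1$. If $U$ has $C^{1,1}$ boundary, then at almost every contact point the vectors predicted by the proximal formula are Hölder subgradients of $T^f$ of order $1/3$, and this order is optimal. For orders $0<\alpha\le1/3$, the largest Hausdorff dimension of the exceptional set is then exactly $n-1+3\alpha$. We also obtain the sharp exponents for $\ell^p$ balls, $1<p<\infty$, and porosity statements in normed spaces.

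**Keywords** Perturbed minimal time function · Subdifferentials · Porosity · Hausdorff dimension

## 1 Introduction

Consider a real normed space $X$, a nonempty bounded closed convex set $U\subset X$ with gauge $\rho(v):=\inf\{t\ge0: v\in tU\}$, and a proper lower semicontinuous function $f$ on $X$. The associated perturbed minimal time function and its contact set are

$$T^f(x):=\inf_{s\in X}\{\rho(s-x)+f(s)\},\qquad S_0:=\{x: T^f(x)=f(x)\in\mathbb R\}.\tag{1.1}$$

We assume that $0\in U$, since passing to $\operatorname{conv}(U\cup\{0\})$ does not change $\rho$. Indicator functions $f$ give the minimal time functions of [9], and the unit ball $U$ gives the perturbed distance functions of [14].

Put $M:=\sup_{u\in U}\|u\|$ and $W:=\{\xi\in X^*:\sup_{u\in U}\langle-\xi,u\rangle\le1\}$. Zhang, He and Jiang [15] proved the formula

$$\partial T^f(x)=\partial f(x)\cap W,\qquad x\in S_0,\tag{1.2}$$

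for the Fréchet and proximal subdifferentials, assuming that $f$ is center Lipschitz at $x$ with constant $L<1/M$. The inclusion $\subset$ needs no assumption. Nam [12] imposed the condition only on the domain of $f$, and covered more general kernels and the Hölder subdifferentials $\partial_\alpha$, whose error term is $\|y-x\|^{1+\alpha}$. Nam and Cuong [13] showed that the condition implies well-posedness of (1.1). Further formulas under attainment or well-posedness assumptions are due to Ivanov and Thibault [7, 8] and to Hantoute and Zakaryan [6].

These results concern a prescribed point. We ask instead: *for an arbitrary $f$, at how many points of $S_0$ can (1.2) fail?* We know of no earlier work on this question. The two subdifferentials are treated in parallel in [12, 14, 15], but the answers for them are different.

- In $\mathbb R^n$, the Fréchet formula holds almost everywhere on $S_0$ if $U$ has interior points. When $0\in\operatorname{int}U$, its exceptional set lies on countably many Lipschitz hypersurfaces for every $f$ if and only if $U$ has $C^1$ boundary (Theorem 3.1).
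- For every $U\ne\{0\}$ in $\mathbb R^n$, $n\ge2$, there is $f\in C^1$ for which the proximal formula fails on a set of positive measure. For unit balls this happens already with $L=1=1/M$ (Corollary 4.1).
- If $0\in\operatorname{int}U\subset\mathbb R^n$, the boundary of $U$ is $C^{1,\kappa}$, and $\kappa,\beta\in(0,1]$, then $\partial_\beta f(x)\cap W\subset\partial_{\alpha_*}T^f(x)$ for almost every $x\in S_0$, where
$$\alpha_*:=\frac{\kappa\beta}{1+\kappa+\beta}.\tag{1.3}$$
For orders $0<\alpha\le\alpha_*$, the exceptional set has dimension at most $n-1+\alpha/\alpha_*$. For $n\ge2$, both bounds are sharp in this class of dynamics (Theorems 4.1 and 4.2).

Informally, the Euclidean proximal exponent $\alpha_*=1/3$ arises as follows. A dip of $f$ of depth $d^2$ lowers $T^f$ on a region of length about $d$ and width about $d^{3/2}$, and $d^2=(d^{3/2})^{4/3}$.

For comparison, the set where a convex function has pointwise exponent $1+\alpha$ has dimension at most $n-1+\alpha$ [1]. Several of our tools are classical. Comparison with cones of a smooth norm is used in [2, 5, 10]. The use of density in Theorem 3.1(1) follows the proof of Stepanov's theorem [4, Sect. 3.1], and Proposition 2.2(2) quantifies the cone criterion for Lipschitz graphs [11, Chap. 15].

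## 2 Preliminaries

We write $B(x;r)$ for an open ball, $d(\cdot,S)$ for the distance to $S$, and $\dim_H$ for Hausdorff dimension. Let $g$ be finite at $x$. It is *center Lipschitz* at $x$ with constant $L$ if $|g(y)-g(x)|\le L\|y-x\|$ for all $y$. Let $\alpha\in(0,1]$.

- $\xi\in\partial^Fg(x)$ means that $g(y)-g(x)-\langle\xi,y-x\rangle\ge-o(\|y-x\|)$ as $y\to x$.
- $\xi\in\partial_\alpha g(x)$ means that $g(y)-g(x)-\langle\xi,y-x\rangle\ge-\sigma\|y-x\|^{1+\alpha}$ for some $\sigma$ and all $y$ near $x$. The proximal subdifferential is $\partial^P=\partial_1$.

For $\alpha,\beta\in(0,1]$, the exceptional sets are

$$\begin{aligned}E^F(f)&:=\{x\in S_0:\partial^Ff(x)\cap W\not\subset\partial^FT^f(x)\},\\ E_{\beta,\alpha}(f)&:=\{x\in S_0:\partial_\beta f(x)\cap W\not\subset\partial_\alpha T^f(x)\}.\end{aligned}$$

Thus the Fréchet and proximal versions of (1.2) fail exactly on $E^F(f)$ and $E_{1,1}(f)$.

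We have $T^f\le f$. Since $\rho$ is sublinear,

$$T^f(z)\le T^f(y)+\rho(y-z)\quad\text{whenever }\rho(y-z)<\infty.\tag{2.1}$$

A set $S$ is *porous* at $x\in S$ if $\limsup_{y\to x}d(y,S)/\|y-x\|>0$. In $\mathbb R^n$ such points form a null set, by the density theorem applied to $\overline S$.

We call $U$ *smooth* if $0\in\operatorname{int}U$, $\rho$ is differentiable off the origin, and for each $\theta\in(0,1]$ there is $a\in(0,1]$ such that

$$\rho(v+z)\le\rho(v)+\langle\rho'(v),z\rangle+\tfrac\theta8\|z\|\quad\text{for }v\ne0,\ \|z\|\le a\|v\|.\tag{2.2}$$

We call $U$ *$\kappa$-smooth*, $0<\kappa\le1$, if one can take $a=c\theta^{1/\kappa}$ with a constant $c\in(0,1]$. In $\mathbb R^n$, a convex body with $0$ in its interior is smooth exactly when $\rho$ is differentiable off the origin, that is, when its boundary is $C^1$. It is $\kappa$-smooth when its boundary is $C^{1,\kappa}$. The unit ball of a Hilbert space is $1$-smooth, and that of $L^p$, $1<p<\infty$, is $(\min\{p,2\}-1)$-smooth.

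For $r\ge0$ and $w>0$, let $\Gamma(r,w)$ be the set of $x\in S_0$ for which some $\nu\in X^*$ with $\|\nu\|=1$ satisfies

$$\langle\nu,z-x\rangle\le r+\tfrac13\|z-x\|\quad\text{for all }z\in S_0\text{ with }\|z-x\|\le w.\tag{2.3}$$

The next proposition is the main estimate. It shows that one violation of the subgradient inequality for $T^f$ forces $S_0$ to miss a truncated cone.

**Proposition 2.1** *Let $U$ be smooth, $x\in S_0$ and $\xi\in W$. Suppose that $\theta,a\in(0,1]$ satisfy (2.2), that $\delta>0$, and that*

$$f(s)-f(x)-\langle\xi,s-x\rangle\ge-\tfrac{\theta a}8\|s-x\|\quad\text{for }\|s-x\|\le\delta.\tag{2.4}$$

*Put $w:=a\delta/4$. If $0<r:=\|y-x\|\le w$ and*

$$T^f(y)-T^f(x)-\langle\xi,y-x\rangle<-\theta r,\tag{2.5}$$

*then $x\in\Gamma(r,w)$.*

*Proof* Normalize so that $x=0$ and $f(0)=0$. Put $F:=f-\xi$ and $e:=\rho+\xi$. Then $e\ge0$, because $\xi\in W$. By (2.5) there is $s$ such that, with $v:=s-y$,

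$$F(s)+e(v)<-\theta r.$$

Every $z\in S_0$ satisfies $F(z)\le F(s)+e(s-z)$, and therefore

$$F(z)<-\theta r+e(v+y-z)-e(v).\tag{2.6}$$

Let $t:=\|v\|$. If $\|s\|>\delta$, then $t>\delta/2$, so $at>2w$. If $\|s\|\le\delta$, then (2.4) gives

$$e(v)+\theta r<\tfrac{\theta a}8(t+r),\tag{2.7}$$

so $7r<at$. In both cases $r\le at$, and we may set $\zeta:=\rho'(v)+\xi$.

Taking $z=0$ in (2.6) and using (2.2), we get $0<-\theta r+\|\zeta\|r+\theta r/8$. Hence $\|\zeta\|>7\theta/8$. For $\|z\|\le at$ we also have
$$0\le e(v+z)\le e(v)+\langle\zeta,z\rangle+\theta at/8.$$
Taking the infimum over these $z$ gives $e(v)>\frac34\theta at$. This is incompatible with (2.7), since $r\le t$. Therefore $\|s\|>\delta$ and $at>2w$.

Now let $z\in S_0$ and $\|z\|\le w$. Then $\|y-z\|\le at$, so (2.2), (2.4) and (2.6) yield

$$-\tfrac\theta8\|z\|<-\theta r+\langle\zeta,y-z\rangle+\tfrac\theta8(r+\|z\|).$$

Thus $\langle\zeta,z\rangle\le\|\zeta\|r+\frac\theta4\|z\|$, and (2.3) holds with $\nu=\zeta/\|\zeta\|$. □

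**Proposition 2.2** *The sets $\Gamma(r,w)$ have the following properties.*

1. *If $x\in\Gamma(r,7r)$ for arbitrarily small $r>0$, then $S_0$ is porous at $x$.*
2. *Let $X=\mathbb R^n$. Then $\Gamma(0,w)$ is covered by countably many Lipschitz hypersurfaces. For $0<r\le w\le1$, the part of $\Gamma(r,w)$ in a fixed ball is covered by at most $Cr^{1-n}w^{-1}$ sets of diameter at most $4r$, where $C$ is independent of $r$ and $w$.*

*Proof* (1) Choose a unit vector $u$ with $\langle\nu,u\rangle>5/6$. Each $z\in B(x+6ru;r)$ satisfies $\|z-x\|<7r$ and $\langle\nu,z-x\rangle>4r$. By (2.3), this ball misses $S_0$.

(2) Take a finite $1/6$-net $\{\nu_i\}$ in the dual unit sphere and unit vectors $u_i$ with $\langle\nu_i,u_i\rangle=1$. Let $\Pi_iv:=v-\langle\nu_i,v\rangle u_i$, a projection onto $\ker\nu_i$. Cover $\Gamma(r,w)$ by the sets $\Gamma_i$ of points at which (2.3) holds for some $\nu$ with $\|\nu-\nu_i\|\le1/6$.

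Let $x,z\in\Gamma_i$ and $\|x-z\|\le w$. Applying (2.3) at both points gives $|\langle\nu_i,z-x\rangle|\le r+\frac12\|z-x\|$. Hence

$$\|z-x\|\le2r+2\|\Pi_i(z-x)\|.$$

For $r=0$, each subset of $\Gamma_i$ of diameter at most $w$ therefore lies on a Lipschitz graph. For $r>0$, cut its projection into at most $C(w/r)^{n-1}$ pieces of diameter at most $r$. The corresponding pieces of the subset have diameter at most $4r$. Finally, a fixed ball is covered by $Cw^{-n}$ sets of diameter at most $w$. □

For lower bounds on dimension we use the following standard estimate.

**Proposition 2.3** *Let $\lambda_k\to0$ and $0<r_k\le\lambda_k/2$. Suppose that $\log r_{k-1}/\log\lambda_k\to0$ and $\log\lambda_k/\log r_k\to\mu>0$. Then, for all large $k_0$ and any closed intervals $I_k$ of length $r_k$,*
$$\dim_H\bigcap_{k\ge k_0}(I_k+\lambda_k\mathbb Z)\ge\mu.$$

*Proof* For large $k$, each interval of level $k-1$ contains at least $m_k:=\lfloor r_{k-1}/\lambda_k\rfloor-1\ge2$ intervals of level $k$. These are separated by gaps of length at least $\varepsilon_k:=\lambda_k/2$, and $\varepsilon_k$ decreases. By [3, Example 4.6], such a construction has dimension at least
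$$\liminf_{k\to\infty}\frac{\log(m_{k_0+1}\cdots m_{k-1})}{-\log(m_k\varepsilon_k)}.$$
It remains to note that $\log m_{k-1}\sim-\log\lambda_{k-1}$ and $\log(m_k\varepsilon_k)\sim\log r_{k-1}$. □

We also use the *slicing principle*, a consequence of [11, Theorem 7.7]. Suppose that $E\subset\mathbb R^n$ meets each member of a family of parallel lines in a set of dimension at least $\mu>0$, and that the family has positive $(n-1)$-dimensional measure. Then $\dim_HE\ge n-1+\mu$.

## 3 Exceptional set for the Fréchet subdifferential

**Theorem 3.1** *In (1), $X$ is any normed space. In (2)–(4), $X=\mathbb R^n$.*

1. *If $\operatorname{int}U\ne\emptyset$, then $S_0$ is porous at every point of $E^F(f)$. In particular, $E^F(f)$ is null when $X=\mathbb R^n$.*
2. *If $U$ is smooth, then $E^F(f)$ is covered by countably many Lipschitz hypersurfaces.*
3. *If $0\in\operatorname{int}U$ and $U$ is not smooth, then $\dim_HE^F(f)=n$ for some $f$.*
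4. *If $U\ne\{0\}$ and $\operatorname{int}U=\emptyset$, then $E^F(f)$ contains a set of positive measure for some $f$.*

*Proof* (1) Suppose that $S_0$ is not porous at $x\in S_0$, and let $\xi\in\partial^Ff(x)$. Fix a ball $B(u;\eta)\subset U$ and $\varepsilon>0$. When $r=\|y-x\|>0$ is small, the ball $B(y-\varepsilon ru;\varepsilon\eta r)$ contains some $z\in S_0$. Then $y-z\in\varepsilon rU$, and (2.1) gives

$$T^f(y)\ge f(z)-\varepsilon r\ge f(x)+\langle\xi,y-x\rangle-\varepsilon(1+M\|\xi\|)r-o(r).$$

As $\varepsilon$ is arbitrary, $\xi\in\partial^FT^f(x)$.

(2) Let $x\in S_0$ and $\xi\in(\partial^Ff(x)\cap W)\setminus\partial^FT^f(x)$. For some $\theta\in(0,1]$, inequality (2.5) holds at points $y$ arbitrarily close to $x$. Choose $a$ and then $\delta$ satisfying (2.2) and (2.4). Proposition 2.1 gives $x\in\Gamma(r,w)$ for a fixed $w$ and arbitrarily small $r$. By compactness of the dual sphere, $x\in\Gamma(0,w)$. Thus $E^F(f)\subset\bigcup_j\Gamma(0,1/j)$, and Proposition 2.2 applies.

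(3) Let $\rho$ be nondifferentiable at $u$, with $\rho(u)=1$. Write two distinct subgradients of $\rho$ at $u$ as $v\mapsto v_1\pm v_2$, where $v\mapsto v_1$ and $v\mapsto v_2$ are linear functionals. They are linearly independent, and
$$u_1=1,\qquad u_2=0,\qquad v_1+|v_2|\le\rho(v).$$
With $\lambda_k=2^{-k!}$ and $k_0$ large, let

$$N:=\{\tau\in\mathbb R:d(\tau,\lambda_k\mathbb Z)\ge\lambda_k/4\text{ for all }k\ge k_0\},\qquad\psi:=d(\cdot,N).$$

Proposition 2.3 gives $\dim_HN=1$. Put $g(x):=-x_1-\psi(x_2)$; functions of this form appear in [2, Remark 2.1] and [10, Example 3.1]. Then

$$g(y)\le g(s)+\rho(s-y)\quad\text{for all }y,s.\tag{3.1}$$

Define $f(x):=g(x)$ for $x_1\ge0$, and $f(x):=-x_1$ for $x_1<0$. This function is lower semicontinuous, and $T^f\ge g$ by (3.1). Taking $s=y+tu$ with $t$ large shows that $T^f=g$.

Let $x_1<0$ and $x_2\in N$. Then $x\in S_0$ and $f'(x)\in W$. The points $\tau_k\in\lambda_k\mathbb Z$ nearest to $x_2$ satisfy $\psi(\tau_k)\ge|\tau_k-x_2|/2>0$. Hence $f'(x)\notin\partial^Fg(x)$, and $x\in E^F(f)$. The slicing principle gives $\dim_HE^F(f)=n$.

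(4) Choose a nonzero functional $v\mapsto v_2$ vanishing on $U$. Choose a functional $v\mapsto v_1$ whose maximum on $U$ is $1$, attained at $u$. Repeat the construction in (3) with $\lambda_k=4^{-k}$ and

$$N:=\{\tau:d(\tau,\lambda_k\mathbb Z)\ge\lambda_k^2\text{ for all }k\ge1\},\qquad\psi:=d(\cdot,N)^{1/2}.$$

Inequality (3.1) holds because $\rho(s-y)<\infty$ forces $s_2=y_2$. Also $\psi(\tau_k)\ge\lambda_k\ge|\tau_k-x_2|$. So again $E^F(f)\supset\{x:x_1<0,\ x_2\in N\}$. This set has positive measure, since $[0,1]\setminus N$ has measure at most $\sum_k2\lambda_k=2/3$. □

For perturbed distance functions this gives a characterization of smooth norms.

**Corollary 3.1** *Let $U$ be the unit ball of a norm on $\mathbb R^n$. The norm is differentiable off the origin if and only if $\dim_HE^F(f)<n$ for every $f$. In that case $\dim_HE^F(f)\le n-1$ for every $f$.*

## 4 Exceptional sets for the proximal and Hölder subdifferentials

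Throughout this section $\kappa,\beta\in(0,1]$, and $\alpha_*$ is given by (1.3).

**Theorem 4.1** *Let $U$ be $\kappa$-smooth.*

1. *In any normed space, $S_0$ is porous at every point of $E_{\beta,\alpha_*}(f)$. In particular, this set is null when $X=\mathbb R^n$.*
2. *If $X=\mathbb R^n$ and $0<\alpha\le\alpha_*$, then $\dim_HE_{\beta,\alpha}(f)\le n-1+\alpha/\alpha_*$.*

*Proof* Let $0<\alpha\le\alpha_*$ and $\mu:=\alpha/\alpha_*$. Take $x\in S_0$ and $\xi\in(\partial_\beta f(x)\cap W)\setminus\partial_\alpha T^f(x)$.

For every $\theta\in(0,1]$, conditions (2.2) and (2.4) hold with $a=c\theta^{1/\kappa}$ and $\delta=c'(\theta a)^{1/\beta}$, where $c,c'>0$ do not depend on $\theta$. The resulting radius in Proposition 2.1 is

$$w=c''\theta^{\frac1\kappa+\frac1\beta+\frac1{\kappa\beta}}=c''\theta^{1/\alpha_*}.$$

Choose $\Lambda$ with $c''\Lambda^{1/\alpha_*}=7$. Since $\xi\notin\partial_\alpha T^f(x)$, there are points $y$ with arbitrarily small $r=\|y-x\|>0$ that satisfy (2.5) with $\theta=\Lambda r^\alpha\le1$. For this $\theta$ we have $w=7r^\mu\ge7r$. Hence

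$$x\in\Gamma(r,7r^\mu)\quad\text{for arbitrarily small }r>0.\tag{4.1}$$

(1) Apply Proposition 2.2(1) to (4.1).

(2) Rounding $r$ up to a power of $2$ in (4.1), we see that $x\in\Gamma(2^{-j},2^{-j\mu})$ for infinitely many $j$. Within a fixed ball, the $j$th of these sets is covered by $C2^{j(n-1+\mu)}$ sets of diameter at most $2^{2-j}$. For $d>n-1+\mu$, the series $\sum_j2^{j(n-1+\mu)}2^{-jd}$ converges. Therefore $\mathcal H^d(E_{\beta,\alpha}(f))=0$. □

For the converse we consider sets $U\subset\mathbb R^n$, $n\ge2$, which admit a linear surjection $\pi:\mathbb R^n\to\mathbb R^2$ with

$$(1,0)\in\pi U\subset\{v\in\mathbb R^2:v_1+|v_2|^{1+\kappa}\le1\}.\tag{4.2}$$

**Theorem 4.2** *Suppose that $U\subset\mathbb R^n$ satisfies (4.2).*

1. *There are a Lipschitz function $f\in C^1(\mathbb R^n)$, a functional $\xi\in W$ and a set $A\subset S_0$ of positive measure such that, for every $x\in A$,*
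$$\xi\in\partial_\beta f(x)\qquad\text{and}\qquad\partial_\alpha T^f(x)=\emptyset\quad\text{for all }\alpha\in(\alpha_*,1].$$
*For these $x$, the only minimizer in (1.1) is $s=x$. If $U$ is the unit ball, then $f$ is center Lipschitz at these $x$ with constant $1$.*
2. *For each $\alpha\in(0,\alpha_*]$ there is a real-valued lower semicontinuous function $f_0$ with $\dim_HE_{\beta,\alpha}(f_0)\ge n-1+\alpha/\alpha_*$. It can be chosen Lipschitz if $0\in\operatorname{int}U$.*

*Proof* **Step 1. Reduction to the plane.** The gauge of $\pi U$ at $v$ equals $\inf\{\rho(v'):\pi v'=v\}$. Indicating the dynamics by a subscript, we thus have $T_U^{f\circ\pi}=T_{\pi U}^f\circ\pi$. Moreover, $\xi\circ\pi\in\partial_\alpha(g\circ\pi)(x)$ if and only if $\xi\in\partial_\alpha g(\pi x)$.

Preimages of sets of positive measure have positive measure. Uniqueness of the minimizer $s=x$ also lifts, since $\rho(v)>0$ for $v\ne0$. The dimension bound will come from the slicing principle, which applies equally to the preimage. We may therefore take $n=2$ and $\pi=\mathrm{id}$.

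Put $\xi:=(-1,0)\in W$ and $e(v):=\rho(v)-v_1$. The function $e$ is nonnegative, convex and lower semicontinuous, and $e(t,0)=0$ for $t\ge0$. Applying (4.2) to $v/\rho(v)$ gives

$$|v_2|^{1+\kappa}\le(v_1+e(v))^\kappa e(v)\quad\text{if }0<\rho(v)<\infty.\tag{4.3}$$

**Step 2. Scales and gaps.** Let $\gamma:=\int_0^1(4\tau(1-\tau))^\beta d\tau\in(0,1]$, and define

$$\ell_k:=2^{-k!},\quad d_k:=2^{-k}\ell_k,\quad h_k:=\gamma d_k^{1+\beta},\quad w_k:=2(\ell_k^\kappa h_k)^{\frac1{1+\kappa}},\quad\lambda_k:=2^kw_k.$$

Since $2^k=\ell_k^{o(1)}$,

$$\lambda_k=\ell_k^{\frac{1+\kappa+\beta}{1+\kappa}+o(1)},\qquad w_k=\lambda_k^{1+o(1)},\qquad h_k=\lambda_k^{1+\alpha_*+o(1)}.\tag{4.4}$$

We use only indices $k\ge k_0$, where $k_0\ge5$ is so large that $\lambda_k\le1$, $5d_k^\beta\le1$ and $\ell_kd_{k+1}^\beta\le h_k/4$ for all these $k$. By (4.3) and $h_k\le\ell_k$,

$$0<v_1\le\ell_k\ \text{ and }\ e(v)\le h_k\quad\Longrightarrow\quad|v_2|<w_k.\tag{4.5}$$

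Remove from $\mathbb R$ all the intervals $(j\ell_k-d_k,j\ell_k)$ with $j\in\mathbb Z$ and $k\ge k_0$. The remaining set $K$ is closed and nowhere dense. It has positive measure because $\sum_k d_k/\ell_k<1$. The removed intervals are dyadic, so any two are nested or disjoint. The maximal ones are the components of $\mathbb R\setminus K$. We call a component of length $d_k$ a *gap of generation $k$*.

Let $K'$ be $K$ with the dyadic rationals deleted, and let $t\in K'$. For each $k$, the point $t$ lies in an interval $((j-1)\ell_k,j\ell_k)$. A removed interval of earlier generation cannot meet this interval, since it would then contain it. Hence

$$J_k(t):=(j\ell_k-d_k,j\ell_k)$$

is a gap of generation $k$ to the right of $t$. All gaps between $t$ and $J_k(t)$ have generation greater than $k$.

**Step 3. The functions.** Set $D:=0$ on $K$, and $D(\tau):=4(\tau-a)(b-\tau)/(b-a)$ on each gap $(a,b)$. Then $D$ is $4$-Lipschitz. On a gap of generation $k$, its maximum is $d_k$, attained at the midpoint. The function

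$$\Phi(\tau):=\int_0^\tau D(u)^\beta\,du$$

is strictly increasing and satisfies $0\le\Phi'\le1$. It increases by $h_k/2$ on each half of a gap of generation $k$.

Choose $C^1$ functions $\psi_k:\mathbb R\to[0,1]$ such that $\psi_k=1$ on $\lambda_k\mathbb Z$, $\psi_k(\tau)=0$ when $d(\tau,\lambda_k\mathbb Z)\ge w_k$, and $|\psi_k'|\le2/w_k$. Define

$$H(s):=\begin{cases}\gamma D(s_1)^{1+\beta}\psi_k(s_2),&s_1\text{ in a gap of generation }k,\\0,&s_1\in K.\end{cases}$$

Over a gap of generation $k$ we have $0\le H\le h_k$. The value $h_k$ is taken at the points $(c,j\lambda_k)$, where $c$ is the midpoint of the gap and $j\in\mathbb Z$. Let $Z$ be the set of all these points, over all gaps. Put

$$f(s):=-s_1+\Phi(s_1)-H(s),\qquad f_0(s):=-s_1+\Phi(s_1)-H(s)\mathbf 1_Z(s).$$

Then $f\le f_0$, with equality on $Z$ and on $K\times\mathbb R$.

For $t\in K$, we have $D\le\min\{4|s_1-t|,d_{k_0}\}$ between $t$ and $s_1$. Consequently

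$$|\Phi(s_1)-\Phi(t)|+H(s)\le\min\{20|s_1-t|^{1+\beta},\,|s_1-t|\}.\tag{4.6}$$

So at every $x\in K\times\mathbb R$ we have $f'(x)=\xi$ and $\xi\in\partial_\beta f(x)\cap\partial_\beta f_0(x)$.

Over a gap of generation $k$,

$$\Big|\frac{\partial H}{\partial s_1}\Big|\le8D^\beta,\qquad\Big|\frac{\partial H}{\partial s_2}\Big|\le\frac{2h_k}{w_k}\Big(\frac D{d_k}\Big)^{1+\beta}.$$

Since $h_k/w_k\to0$, these derivatives are bounded and tend to $0$ uniformly as $d(s_1,K)\to0$. Thus $f$ is Lipschitz and $C^1$. The function $f_0$ is lower semicontinuous, because $Z$ accumulates only on $K\times\mathbb R$, where $H$ vanishes.

**Step 4. The competing points.** Fix $t\in K'$. Both $f$ and $f_0$ are constant on the line $\{t\}\times\mathbb R$, and so is $\xi$. For $x=(t,\tau)$, put

$$\Delta(x,s):=f(s)+\rho(s-x)-f(x)=\Phi(s_1)-\Phi(t)-H(s)+e(s-x).$$

Define $\Delta_0\ge\Delta$ in the same way from $f_0$.

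*Claim.* If $s\ne x$ and $\Delta(x,s)\le0$, then for some $k$,

$$s_1\in J_k(t),\qquad d(s_2,\lambda_k\mathbb Z)<w_k,\qquad|s_2-\tau|<w_k.\tag{4.7}$$

If in addition $\Delta_0(x,s)\le0$, then $s\in Z$.

Indeed, if $s_1\le t$, then $e(s-x)=\rho(s-x)+|s_1-t|$, and (4.6) gives $\Delta(x,s)\ge\rho(s-x)>0$. So $s_1>t$ and $\Phi(s_1)>\Phi(t)$. This forces $H(s)>0$, and it forces $s\in Z$ if $\Delta_0(x,s)\le0$.

Hence $s_1$ lies in a gap of some generation $k$, and $d(s_2,\lambda_k\mathbb Z)<w_k$. If this gap were not $J_k(t)$, it would lie to the right of $J_k(t)$. We would then have $\Phi(s_1)-\Phi(t)>h_k\ge H(s)$, which is impossible. Thus $s_1\in J_k(t)$. Finally $e(s-x)\le H(s)\le h_k$, and (4.5) completes the proof of the claim.

Let $c_k$ be the midpoint of $J_k(t)$, and put

$$\varphi_k(\tau):=\Phi(c_k)-\Phi(t)-h_k+e(c_k-t,-\tau).$$

For $s=(c_k,j\lambda_k)$ we have

$$\Delta((t,\tau),s)=\Delta_0((t,\tau),s)=\varphi_k(\tau-j\lambda_k).\tag{4.8}$$

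The function $\varphi_k$ is convex and lower semicontinuous. By Step 2, $\Phi(c_k)-\Phi(t)\le\ell_kd_{k+1}^\beta+h_k/2$. Together with (4.5), this gives

$$\varphi_k(0)\le-h_k/4,\qquad\{\varphi_k\le0\}\subset(-w_k,w_k).\tag{4.9}$$

**Step 5. Proof of (1).** Let

$$Q:=\{\tau:d(\tau,\lambda_k\mathbb Z)\ge2w_k\text{ for all }k\ge k_0\},\qquad A:=K'\times Q.$$

The measure of $[0,1]\setminus Q$ is at most $\sum_k4w_k(\lambda_k^{-1}+2)\le12\sum_k2^{-k}<1$. So $A$ has positive measure.

For $x=(t,\tau)\in A$, condition (4.7) cannot hold. Hence $x\in S_0$, and $s=x$ is the only minimizer.

Let $y_k$ be a point of $\{t\}\times\lambda_k\mathbb Z$ nearest to $x$. Then $\|y_k-x\|=O(\lambda_k)$. By (4.4), (4.8) and (4.9),

$$T^f(y_k)-T^f(x)-\langle\xi,y_k-x\rangle\le-h_k/4=-\lambda_k^{1+\alpha_*+o(1)}.$$

Thus $\xi\notin\partial_\alpha T^f(x)$ for $\alpha>\alpha_*$. Since $\partial_\alpha T^f(x)\subset\partial^Ff(x)=\{\xi\}$, this subdifferential is empty.

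Suppose that $U$ is the unit ball. Then $f(s)-f(x)\ge-\|s-x\|$, because $x\in S_0$. Also $f(s)-f(x)\le|s_1-t|\le\|s-x\|$, by $H\ge0$, $0\le\Phi'\le1$ and (4.2). Both inequalities hold equally for the lifted function on $\mathbb R^n$.

**Step 6. Proof of (2).** Fix $\alpha\in(0,\alpha_*]$ and put

$$r_k:=\min\Big\{w_k,\Big(\frac{h_k}{kw_k}\Big)^{1/\alpha}\Big\}=\lambda_k^{\alpha_*/\alpha+o(1)}.$$

Take $k_0$ in Step 2 large enough for Proposition 2.3 to apply to the periods $\lambda_k$ and the lengths $r_k/2$. For $t\in K'$, let $\tau_k:=\max\{\tau:\varphi_k(\tau)\le0\}\in[0,w_k)$, and define

$$Q_t:=\bigcap_{k\ge k_0}\big([\tau_k+r_k/2,\ \tau_k+r_k]+\lambda_k\mathbb Z\big).$$

Then $\dim_HQ_t\ge\alpha/\alpha_*$. We show that every $x=(t,\tau)$ with $\tau\in Q_t$ belongs to $E_{\beta,\alpha}(f_0)$.

Each number $\tau-j\lambda_k$ is either greater than $\tau_k$ or at most $2w_k-\lambda_k\le-w_k$. So $\varphi_k(\tau-j\lambda_k)>0$ for all $j$ and $k$. By the claim and (4.8), $T^{f_0}(x)=f_0(x)$.

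Let $\tau_k':=\max\{0,\tau_k-r_k\}$. Then

$$\varphi_k(\tau_k')\le-\frac{h_kr_k}{4w_k}\le-\frac k4r_k^{1+\alpha}.$$

The first inequality follows from (4.9) if $\tau_k'=0$, and from (4.9) and convexity on $[0,\tau_k]$ otherwise. Choose $j$ with $\tau-j\lambda_k\in[\tau_k+r_k/2,\tau_k+r_k]$, and let $y_k:=(t,j\lambda_k+\tau_k')$. Then $\|y_k-x\|=O(r_k)$, while (4.8) gives

$$T^{f_0}(y_k)-T^{f_0}(x)-\langle\xi,y_k-x\rangle\le-\frac k4r_k^{1+\alpha}.$$

Hence $\xi\notin\partial_\alpha T^{f_0}(x)$. Since $K'$ has positive measure, the slicing principle gives the dimension bound.

Finally, suppose that $0\in\operatorname{int}U$. By (2.1), $T^{f_0}$ is Lipschitz, and so is $f_1:=\max\{f,T^{f_0}\}$. From $T^{f_0}\le f_1\le f_0$ and (2.1) we get $T^{f_1}=T^{f_0}$. Since $f\le f_1\le f_0$, with equality on $K\times\mathbb R$, the points just constructed also belong to $E_{\beta,\alpha}(f_1)$. □

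We now verify (4.2) in two cases. For $1<p\le2$, the unit ball of the $\ell^p$ norm on $\mathbb R^n$ satisfies (4.2) with $\kappa=p-1$ and $\pi v=(v_1,p^{-1/p}v_2)$. This is because $|v_2|^p\le1-|v_1|^p\le p(1-v_1)$ on that ball.

Any $U\ne\{0\}$ can be rotated and scaled so that it lies in the Euclidean unit ball and contains $(1,0,\dots,0)$. Hence *every* $U\neq\{0\}$ in $\mathbb R^n$, $n\ge2$, satisfies (4.2) with $\kappa=1$. As $\beta/(2+\beta)<\beta$, we obtain the following.

**Corollary 4.1** *Let $n\ge2$, $\{0\}\ne U\subset\mathbb R^n$ and $\beta\in(0,1]$. For some $f\in C^1(\mathbb R^n)$, formula (1.2) for $\partial_\beta$ fails on a subset of $S_0$ of positive measure. This includes the proximal formula. If $U$ is the unit ball, $f$ can be taken center Lipschitz with constant $L=1=1/M$ at every point of that subset.*

Combining Theorems 4.1 and 4.2 gives exact answers.

**Corollary 4.2** *Let $n\ge2$ and $\alpha,\beta\in(0,1]$. Suppose that $U\subset\mathbb R^n$ is either a convex body with $C^{1,1}$ boundary and $0\in\operatorname{int}U$, with $\kappa=1$, or the $\ell^p$ unit ball, $1<p<\infty$, with $\kappa=\min\{p,2\}-1$. Then $E_{\beta,\alpha}(f)$ is null for every $f$ if and only if $\alpha\le\alpha_*$, and*

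$$\max_f\ \dim_HE_{\beta,\alpha}(f)=\min\Big\{n,\ n-1+\frac{1+\kappa+\beta}{\kappa\beta}\,\alpha\Big\}.$$

*The maximum is attained by a Lipschitz function. For proximal subgradients and $C^{1,1}$ dynamics, the threshold is $1/3$ and the maximal dimension is $\min\{n,\,n-1+3\alpha\}$.*

**Corollary 4.3** *Let $U$ be the unit ball of a Hilbert space. If $S_0$ is not porous at $x\in S_0$, then every $\xi\in\partial^Pf(x)$ with $\|\xi\|\le1$ satisfies*

$$T^f(y)\ge T^f(x)+\langle\xi,y-x\rangle-\sigma\|y-x\|^{4/3}$$

*for some $\sigma$ and all $y$ near $x$. In dimension at least two, $4/3$ cannot be replaced by a larger exponent.*

*Proof* The inequality is Theorem 4.1(1) with $\kappa=\beta=1$. For optimality, take the function of Theorem 4.2(1) for the Euclidean disc and compose it with an orthogonal projection onto a plane. The resulting contact set is not porous at any point that projects to a density point of $A$ belonging to $A$. □
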